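\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\hnorm}[1]{\Vert #1 \Vert_H}

\title{Every Reproducing Kernel Hilbert Space on an Uncountable
Compact Metric Space Misses a Continuous Zigzag Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Steinwart proved that a reproducing kernel Hilbert space on an uncountable,
compact metric space always misses some continuous function. We give a short
proof by writing such a function down. The only result on Hilbert spaces that
we use is the Cauchy--Schwarz inequality.
\end{abstract}

\vspace*{2ex}

Let $(X,d)$ be a compact metric space and $C(X)$ be the set of its continuous,
real-valued functions. Recall that a Hilbert space $H$ of functions $X\to\R$ is
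a reproducing kernel Hilbert space (RKHS) with kernel $k:X\times X\to\R$ if
$k(\cdot,x)\in H$ and $h(x)=\langle h,k(\cdot,x)\rangle_H$ for all $x\in X$ and
$h\in H$, see \cite{Aronszajn}. We do not require $k$ to be continuous,
measurable, or bounded. Even with this freedom, $H$ cannot be made large enough
to include $C(X)$ once $X$ is uncountable. This is the following theorem of
Steinwart \cite{Steinwart}, which we prove directly from the definition above.

\begin{theorem}\label{thm:main}
For every RKHS $H$ on an uncountable, compact metric space $(X,d)$ there is an
$f\in C(X)$ with $f\notin H$.
\end{theorem}

\begin{proof}
Let $k$ be the kernel of $H$. As $X$ is not a countable union of finite sets,
$A:=\{x\in X: k(x,x)\leq m\}$ is infinite for some $m\in\N$. By compactness, $A$
has an accumulation point $z\in X$, so we can pick $x_1,x_2,\ldots\in A$ whose
distances $t_n:=d(x_n,z)$ decrease strictly to $0$.

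Starting from $h_0:=0$, we set $h_n:=h_{n-1}+\e_n k(\cdot,x_n)$, where the sign
$\e_n\in\{-1,1\}$ is chosen such that $\e_n h_{n-1}(x_n)\leq 0$. Then
\begin{align}\label{eq:upper}
 \hnorm{h_n}^2
 = \hnorm{h_{n-1}}^2 + 2\e_n h_{n-1}(x_n) + k(x_n,x_n)
 \leq \hnorm{h_{n-1}}^2 + m\, ,
\end{align}
and hence $\hnorm{h_n}^2\leq mn$.

Now let $\varphi:[0,\infty)\to[-1,1]$ be the zigzag function with $\varphi(0)=0$
and $\varphi(t_n)=\e_n n^{-1/3}$ that is affine on each $[t_{n+1},t_n]$ and
constant on $[t_1,\infty)$. It is continuous, also at $0$, since
$|\varphi|\leq n^{-1/3}$ on $[0,t_n]$. Thus $f:=\varphi(d(\cdot,z))$ belongs to
$C(X)$. If $f$ belonged to $H$, the Cauchy--Schwarz inequality would give
\begin{align}\label{eq:lower}
 n^{2/3}
 \leq \sum_{i=1}^n i^{-1/3}
 = \sum_{i=1}^n \e_i f(x_i)
 = \langle f,h_n\rangle_H
 \leq \hnorm f \sqrt{mn}
\end{align}
for all $n\geq 1$, which is false for large $n$.
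\end{proof}

Let us compare this with earlier work. The proof in \cite{Steinwart} also starts
from a set on which $k(x,x)\leq m$, and we have taken this first step from
there. It then combines the extension of uniformly continuous functions,
Tietze's theorem, Aronszajn's restriction theorem, the closed graph theorem, and
the non-reflexivity of $C(K)$ for infinite compact metric spaces $K$. None of
these five results is needed above, and neither is the completeness of $H$ or of
$C(X)$.

Sums with signs have been used for such questions before. Sch\"olpple and
Steinwart \cite[Cor.~9]{SchSt} rule out intermediate RKHSs by means of type~2
and cotype~2, and a type~2 argument for Theorem~\ref{thm:main} appears in
commented-out lines of the arXiv source file of \cite{Steinwart}. See also the
discussion after \cite[Prop.~2]{SchSt} for bounded kernels. All these arguments
rely on the automatic continuity of an inclusion map, that is, on the closed
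graph theorem. Choosing signs one at a time is a standard device for balancing
vectors, and the pair of estimates \eqref{eq:upper} and \eqref{eq:lower} is
borrowed from Novikoff's proof of the perceptron convergence theorem
\cite{Novikoff}, with labels $\e_n$ that force an update in every step. What we
add is the observation that a single sequence of signs serves all $n$, so that
damping it by $n^{-1/3}$ yields the values of one continuous function that can
be tested against every $h_n$. This is what makes the closed graph theorem
unnecessary.

To conclude, we note that compactness was only used to find $z$, and that one
can do without it. For the discrete metric, the resulting statement is
\cite[Thm.~2]{Steinwart} on the space of all bounded functions.

\begin{theorem}
For every RKHS $H$ on an uncountable metric space $(X,d)$ there is a continuous
$f:X\to[-1,1]$ with $f\notin H$.
\end{theorem}

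\begin{proof}
Choose $A$ as before. If $A$ has an accumulation point in $X$, the previous
proof applies. Otherwise, we take any distinct $x_1,x_2,\ldots\in A$ and define
$\e_n$ and $h_n$ as before. The radii $r_n:=\frac12\inf_{i\neq n}d(x_i,x_n)$ are
then positive, and the open balls $B(x_n,r_n)$ are pairwise disjoint. Therefore
the series
\begin{align*}
 f(x):=\sum_{n=1}^\infty \e_n n^{-1/3}\max\bigl\{0,\,1-d(x,x_n)/r_n\bigr\}
\end{align*}
has at most one non-zero term at each $x$, and so it converges uniformly to a
continuous $f:X\to[-1,1]$ with $f(x_n)=\e_n n^{-1/3}$. Now \eqref{eq:lower}
again excludes $f\in H$.
\end{proof}

\end{document}
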